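\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\alt}{\mathrm{alt}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}
\title{A short proof of spectral equivalence for triangular finite elements with strain smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The edge-based smoothed finite element method~(ES-FEM) and the strain-smoothed element method~(SSE) replace the element gradients of the standard finite element method by local averages.
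For the two-dimensional Poisson problem with three-node elements on quasi-uniform meshes, Lee and Park showed that both smoothed stiffness matrices are spectrally equivalent to the standard one.
In this study, we give a short and self-contained proof of their result.
First, we obtain the ES-FEM estimate from the fact that averaging across an edge does not change the derivative along that edge.
Subsequently, we deduce the SSE estimate from an identity for three vectors.
The constants are explicit, and quasi-uniformity is relaxed to the maximum angle condition.
The same argument covers plane linear elasticity with constant coefficients under the minimum angle condition.
\end{abstract}

\begin{keyword}
Smoothed finite element method \sep Strain-smoothed element method \sep Spectral equivalence \sep Preconditioning \sep Maximum angle condition
\end{keyword}
\end{frontmatter}

\section{Introduction}
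\label{Sec:Introduction}
Strain smoothing makes low-order finite elements more accurate while keeping their unknowns.
It originated in the mesh-free work of Chen et al.~\cite{CWYY:2001} and was brought to the finite element method~(FEM) by Liu et al.~\cite{LDN:2007}.
In the edge-based smoothed FEM~(ES-FEM)~\cite{LNL:2009}, strains are averaged over the elements that share an edge.
In the strain-smoothed element method~(SSE)~\cite{LL:2018}, these averages are combined into a linear field on each element.
Both procedures have been described in terms of orthogonal projections~\cite{LNN:2010,LP:2021}, and coercivity of smoothed bilinear forms was studied in~\cite{Liu:2010}.

To solve the resulting linear systems efficiently, one needs estimates that are uniform in the mesh size $h$.
These were supplied by Lee and Park~\cite[Theorems~3.2 and~3.4]{LP:prec}.
For the Poisson problem on quasi-uniform triangulations of a polygon, they proved that the stiffness matrices $\bar{K}_{\ES}$ and $\bar{K}_{\SSE}$ are spectrally equivalent to the standard stiffness matrix $K$.
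This is the main result of~\cite{LP:prec}, and it allows preconditioners for $K$ to be reused for the smoothed methods.
Their upper bounds invoke the projection results of~\cite{LNN:2010,LP:2021}.
Their lower bounds are obtained indirectly.
For each method, the kernel of the local smoothed energy is examined, with separate cases for interior and boundary elements, and a constant is obtained on each element patch from finite dimensionality.
A scaling argument and quasi-uniformity are then used to bound these constants uniformly.
We are not aware of another proof.

In this study, we replace these steps by a direct calculation.
For the same problem, on any conforming triangulation, we prove
\begin{equation}
\label{summary}
\frac{1-\gamma}{3} K \preceq \bar{K}_{\ES} \preceq K,
\qquad
\frac{1}{4} \bar{K}_{\ES} \preceq \bar{K}_{\SSE} \preceq \bar{K}_{\ES}.
\end{equation}
Here $A \preceq B$ means that $B - A$ is positive semidefinite, and $\gamma$ is the maximum, over all elements, of the absolute cosine of the largest angle of the element.
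The number $1-\gamma$ stays away from zero whenever the angles stay away from $\pi$, and in particular for quasi-uniform meshes.
Hence, \eqref{summary} contains both theorems of Lee and Park.
The proof needs no kernel analysis, scaling, projection operators, or separate boundary case, and it relies on no earlier result.

The ingredients are elementary and have precedents.
Continuity of the tangential derivative is already used in~\cite[Lemma~3.1]{LP:prec}, to show that a function is constant along an edge when the average of its gradients there vanishes.
The simplification comes from using it as an identity for every function, so that the neighboring elements drop out of the lower bound.
Recovering a gradient from two edge derivatives is a familiar device in interpolation theory under the maximum angle condition~\cite{BA:1976,Jamet:1976}.
Our upper bound for $\bar{K}_{\ES}$ is the projection estimate of~\cite{LNN:2010} written as a convexity inequality, and the three-vector identity used for the SSE is classical.

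We also include a remark on plane linear elasticity, for which the equivalence was observed numerically in~\cite[Section~5.2]{LP:prec}.
We prove it for constant coefficients under the minimum angle condition.

The paper proceeds as follows.
Section~\ref{Sec:FEM} defines the three stiffness matrices, and Section~\ref{Sec:Spectral} contains the whole proof of~\eqref{summary}.
Sections~\ref{Sec:Schwarz} and~\ref{Sec:Elasticity} treat Schwarz preconditioners and linear elasticity, respectively.
Section~\ref{Sec:Conclusion} gives concluding comments.

\section{Finite element methods with strain smoothing}
\label{Sec:FEM}
We consider the Poisson equation with homogeneous Dirichlet data on a bounded polygon $\Omega \subset \mathbb{R}^2$.
Let $\cT_h$ be a conforming triangulation of $\Omega$ with edge set $\cE_h$, and let $V_h$ consist of the continuous piecewise linear functions on $\cT_h$ that vanish on $\partial \Omega$.
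Functions in $V_h$ are identified with their vectors of nodal values.
All stiffness matrices are symmetric, so we specify them by their quadratic forms.

Let $\theta_e$ be the largest angle of an element $e \in \cT_h$, and set
\begin{equation}
\label{gamma}
\gamma = \max_{e \in \cT_h} |\cos \theta_e| < 1.
\end{equation}
Suppose that a family of meshes satisfies the \emph{maximum angle condition}, i.e., all angles are at most some $\theta_* < \pi$ independent of $h$.
Since $\theta_e \geq \pi/3$, we then have
\begin{equation}
\label{gamma_uniform}
\gamma \leq \max \left\{ 1/2, \, -\cos \theta_* \right\} < 1.
\end{equation}
A quasi-uniform family is shape-regular by definition.
Its angles therefore have a lower bound $\theta_0 > 0$, and~\eqref{gamma_uniform} holds with $\theta_* = \pi - 2\theta_0$.

\subsection{Standard finite element method}
For $u \in V_h$, we write $\epsilon_e$ for the constant gradient of $u$ on $e$, and $|e|$ for the area of $e$.
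The standard stiffness matrix is determined by
\begin{equation}
\label{K}
u^T K u = \sum_{e \in \cT_h} |e| \, |\epsilon_e|^2.
\end{equation}

\subsection{Edge-based smoothed finite element method~(ES-FEM)}
For $f \in \cE_h$, let $\cT_f$ be the set of the one or two elements that have $f$ as an edge.
The smoothed gradient associated with $f$ is the weighted average
\begin{equation}
\label{average}
\hat{\epsilon}_f = \frac{1}{m_f} \sum_{e \in \cT_f} |e| \, \epsilon_e,
\qquad
m_f = \sum_{e \in \cT_f} |e|.
\end{equation}
It is used on the smoothing domain formed by joining $f$ to the barycenters of these elements, which has area $m_f/3$.
When an element $e$ is fixed, we denote its edges by $f_1$, $f_2$, $f_3$ and abbreviate $\hat{\epsilon}_{f_k}$ to $\hat{\epsilon}_k$.
The ES-FEM energy~\cite[(2.7)]{LP:prec} can be summed by edges or by elements:
\begin{equation}
\label{KES}
u^T \bar{K}_{\ES} u
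= \sum_{f \in \cE_h} \frac{m_f}{3} |\hat{\epsilon}_f|^2
= \sum_{e \in \cT_h} \frac{|e|}{3} \sum_{k=1}^3 |\hat{\epsilon}_k|^2.
\end{equation}

\subsection{Strain-smoothed element method~(SSE)}
On an element $e$, the SSE uses the linear field whose values at the three Gaussian points are $(\hat{\epsilon}_{k-1} + \hat{\epsilon}_k)/2$, $1 \leq k \leq 3$, where $\hat{\epsilon}_0 = \hat{\epsilon}_3$.
The three-point rule has equal weights and is exact for quadratics, so the SSE energy~\cite[(2.11)]{LP:prec} is
\begin{equation}
\label{KSSE}
u^T \bar{K}_{\SSE} u
= \sum_{e \in \cT_h} \frac{|e|}{3} \sum_{k=1}^3 \left| \frac{\hat{\epsilon}_{k-1} + \hat{\epsilon}_k}{2} \right|^2.
\end{equation}

\section{Spectral equivalence of the stiffness matrices}
\label{Sec:Spectral}
In this section, we prove~\eqref{summary}, beginning with the ES-FEM.

\begin{theorem}
\label{Thm:ES}
On any conforming triangulation, with $\gamma$ as in~\eqref{gamma}, we have
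\begin{equation*}
\frac{1-\gamma}{3} \, u^T K u \leq u^T \bar{K}_{\ES} u \leq u^T K u \quad \forall u \in V_h.
\end{equation*}
\end{theorem}
\begin{proof}
By convexity, $m_f |\hat{\epsilon}_f|^2 \leq \sum_{e \in \cT_f} |e| \, |\epsilon_e|^2$.
Summing over $f$ counts each element three times and gives the upper bound.

For the lower bound, fix $e$ and let $t_1$, $t_2$ be unit vectors along the edges $f_1$, $f_2$ that enclose the angle $\theta_e$.
Since $u$ is continuous, the gradients averaged in $\hat{\epsilon}_k$ all have the same component in the direction $t_k$, namely the slope of $u$ along $f_k$.
Hence,
\begin{equation}
\label{tangential}
\hat{\epsilon}_k \cdot t_k = \epsilon_e \cdot t_k, \quad k = 1,2.
\end{equation}
The symmetric matrix $t_1 t_1^T + t_2 t_2^T$ has eigenvectors $t_1 \pm t_2$ with eigenvalues $1 \pm t_1 \cdot t_2 \geq 1 - \gamma$.
Therefore,
\begin{equation*}
\sum_{k=1}^3 |\hat{\epsilon}_k|^2
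\geq (\epsilon_e \cdot t_1)^2 + (\epsilon_e \cdot t_2)^2
\geq (1-\gamma) |\epsilon_e|^2.
\end{equation*}
Multiplying by $|e|/3$ and summing over $e$ gives the lower bound.
\end{proof}

Next, we compare the SSE with the ES-FEM rather than with the standard FEM.
This step involves no geometry.

\begin{theorem}
\label{Thm:SSE}
On any conforming triangulation, we have
\begin{equation*}
\frac{1}{4} \, u^T \bar{K}_{\ES} u \leq u^T \bar{K}_{\SSE} u \leq u^T \bar{K}_{\ES} u \quad \forall u \in V_h.
\end{equation*}
Consequently, $\frac{1-\gamma}{12} K \preceq \bar{K}_{\SSE} \preceq K$.
\end{theorem}
\begin{proof}
On each element, expanding the squares shows that
\begin{equation*}
\sum_{k=1}^3 \left| \frac{\hat{\epsilon}_{k-1} + \hat{\epsilon}_k}{2} \right|^2
= \frac{1}{4} \sum_{k=1}^3 |\hat{\epsilon}_k|^2 + \frac{1}{4} \left| \hat{\epsilon}_1 + \hat{\epsilon}_2 + \hat{\epsilon}_3 \right|^2.
\end{equation*}
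By the Cauchy--Schwarz inequality, the last term lies between $0$ and $\frac{3}{4} \sum_{k=1}^3 |\hat{\epsilon}_k|^2$.
Multiplying by $|e|/3$ and summing over $e$ gives the first assertion.
The second follows from Theorem~\ref{Thm:ES}.
\end{proof}

In view of~\eqref{gamma_uniform}, the constants in both theorems are bounded independently of $h$ for every quasi-uniform family.
This completes the proof of~\cite[Theorems~3.2 and~3.4]{LP:prec}.

To state the consequence for preconditioning, let $\bar{K}$ denote either smoothed stiffness matrix.
We have shown that
\begin{equation}
\label{c}
c K \preceq \bar{K} \preceq K,
\qquad
c = \begin{cases} (1-\gamma)/3 & \text{for the ES-FEM}, \\ (1-\gamma)/12 & \text{for the SSE}. \end{cases}
\end{equation}
As usual, $\kappa$ denotes the ratio of the largest eigenvalue to the smallest.
The following is an explicit form of~\cite[Corollaries~3.3 and~3.5]{LP:prec}.

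\begin{corollary}
\label{Cor:prec}
For every symmetric positive definite matrix $M$, we have $\kappa (M^{-1} \bar{K}) \leq c^{-1} \kappa (M^{-1} K)$.
\end{corollary}
\begin{proof}
By~\eqref{c}, the Rayleigh quotient $u^T \bar{K} u / u^T M u$ lies between $c$ and $1$ times $u^T K u / u^T M u$.
\end{proof}

\begin{remark}
\label{Rem:right}
On any mesh of right triangles, however graded or stretched, we have $\gamma = 0$.
Thus $\kappa (K^{-1} \bar{K}_{\ES}) \leq 3$ and $\kappa (K^{-1} \bar{K}_{\SSE}) \leq 12$.
For comparison, the values computed on the finest structured mesh in~\cite[Table~1]{LP:prec} are $2.09$ and $3.38$.
We do not claim that our lower constants are optimal.
\end{remark}

\section{Application to Schwarz preconditioners}
\label{Sec:Schwarz}
In this section, we apply~\eqref{c} to the three additive Schwarz preconditioners considered in~\cite[Section~4]{LP:prec}.
Let $V_h = \sum_{j=0}^{\cN} R_j^T V_j$ be a space decomposition with injective interpolation operators $R_j^T$, where $V_0$ is the coarse space.
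With $K_j = R_j K R_j^T$ and $\bar{K}_j = R_j \bar{K} R_j^T$, the preconditioners are
\begin{equation*}
M^{-1} = \sum_{j=0}^{\cN} R_j^T K_j^{-1} R_j, \qquad
\bar{M}^{-1} = \sum_{j=0}^{\cN} R_j^T \bar{K}_j^{-1} R_j, \qquad
\bar{M}_{\alt}^{-1} = R_0^T K_0^{-1} R_0 + \sum_{j=1}^{\cN} R_j^T \bar{K}_j^{-1} R_j.
\end{equation*}

\begin{proposition}
\label{Prop:Schwarz}
For each $P \in \{ M, \bar{M}, \bar{M}_{\alt} \}$, we have $\kappa (P^{-1} \bar{K}) \leq c^{-2} \kappa (M^{-1} K)$, with $c$ as in~\eqref{c}.
\end{proposition}
\begin{proof}
By~\eqref{c}, we have $c K_j \preceq \bar{K}_j \preceq K_j$, and hence $K_j^{-1} \preceq \bar{K}_j^{-1} \preceq c^{-1} K_j^{-1}$.
Summation gives $M^{-1} \preceq P^{-1} \preceq c^{-1} M^{-1}$, i.e., $cM \preceq P \preceq M$.
Thus $u^T \bar{K} u / u^T P u$ lies between $c$ and $c^{-1}$ times $u^T K u / u^T M u$.
\end{proof}

In particular, whenever the classical bound $\kappa (M^{-1} K) \leq C (1 + H/\delta)$ for subdomain size $H$ and overlap $\delta$ applies~(see~\cite[Theorem~3.13]{TW:2005}), it carries over to all three preconditioners with $C$ replaced by $c^{-2} C$.
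Lee and Park also compare the abstract Schwarz bounds for $M^{-1}$ and $\bar{M}^{-1}$ in~\cite[Theorem~4.3]{LP:prec}.
That comparison is a separate general argument about exact local solvers, and we do not revisit it.

\section{Remarks on linear elasticity}
\label{Sec:Elasticity}
Now let $u$ be a continuous piecewise linear displacement field in the plane, and let $\epsilon_e$ be the symmetric part of $\nabla u|_e$.
Let $D$ be a constant symmetric elasticity tensor such that
\begin{equation*}
\alpha |\tau|^2 \leq D\tau : \tau \leq \beta |\tau|^2
\end{equation*}
for all symmetric $2 \times 2$ matrices $\tau$, where $\alpha > 0$ and $|\cdot|$ is the Frobenius norm.
The smoothed strains are still given by~\eqref{average}.
The stiffness matrices are given by~\eqref{K}, \eqref{KES}, and~\eqref{KSSE}, with each squared norm $|\tau|^2$ replaced by $D\tau : \tau$.

The quantity preserved by smoothing is now the stretch along an edge.
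Three such stretches determine the strain of a triangle; this is the unisolvence of the lowest-order Regge element, whose basis we borrow below~(see, e.g.,~\cite{Christiansen:2011}).

\begin{proposition}
\label{Prop:elasticity}
If all angles of $\cT_h$ are at least $\theta_0 > 0$, then the elasticity stiffness matrices satisfy
\begin{equation*}
\frac{\alpha \sin^4 \theta_0}{9 \beta} K \preceq \bar{K}_{\ES} \preceq K,
\qquad
\frac{1}{4} \bar{K}_{\ES} \preceq \bar{K}_{\SSE} \preceq \bar{K}_{\ES}.
\end{equation*}
\end{proposition}
\begin{proof}
The last three inequalities follow as in Section~\ref{Sec:Spectral}, since those arguments are valid for any inner product.
For the first, fix $e$ and let $t_k$ and $n_k$ be a unit tangent and a unit normal of $f_k$.
The number $s_k = t_k^T \epsilon_e t_k$ is the slope of $u \cdot t_k$ along $f_k$.
As in~\eqref{tangential}, we obtain $s_k = t_k^T \hat{\epsilon}_k t_k$, so that $|s_k| \leq |\hat{\epsilon}_k|$.
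Moreover,
\begin{equation*}
\epsilon_e = \sum_{k=1}^3 s_k \, \frac{n_i n_j^T + n_j n_i^T}{2 (n_i \cdot t_k)(n_j \cdot t_k)},
\qquad \{ i, j \} = \{ 1, 2, 3 \} \setminus \{ k \}.
\end{equation*}
Indeed, the quadratic forms of the two sides agree at $t_1$, $t_2$, and $t_3$, and a binary quadratic form that vanishes in three distinct directions is zero.
For $i \neq k$, the number $|n_i \cdot t_k|$ is the sine of an angle of $e$ and is at least $\sin \theta_0$.
Hence $|\epsilon_e| \sin^2 \theta_0 \leq \sum_{k=1}^3 |\hat{\epsilon}_k|$, and the Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_{k=1}^3 D \hat{\epsilon}_k : \hat{\epsilon}_k
\geq \alpha \sum_{k=1}^3 |\hat{\epsilon}_k|^2
\geq \frac{\alpha \sin^4 \theta_0}{3} |\epsilon_e|^2
\geq \frac{\alpha \sin^4 \theta_0}{3 \beta} \, D \epsilon_e : \epsilon_e.
\end{equation*}
It remains to multiply by $|e|/3$ and sum over $e$.
\end{proof}

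Neither boundary conditions nor Korn's inequality enter this proof.
The lower constant does depend on $\beta/\alpha$, so the estimate is not uniform in the incompressible limit.

\section{Conclusion}
\label{Sec:Conclusion}
For three-node triangular elements, we derived the spectral equivalence of the standard FEM, ES-FEM, and SSE from convexity, the tangential identity~\eqref{tangential}, and an identity for three vectors.
The constants are explicit.
They are uniform under the maximum angle condition for the Poisson problem, and under the minimum angle condition for plane elasticity with a fixed constant elasticity tensor.

The proof also indicates why node-based smoothing behaves differently~\cite[Section~6]{LP:prec}: the elements around an interior node have no common edge, so~\eqref{tangential} is unavailable.
It would be interesting to determine the optimal lower constants and to adapt the argument to quadrilateral and polygonal strain-smoothed elements.

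\end{document}
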